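# On the Sample Complexity of Sharpness-Aware Minimization: Feature Learning under Unknown Input Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is usually studied as a regularizer. We show that it can also reduce the exponent in the sample complexity of feature learning. Suppose the labels depend on a few directions of a $d$-dimensional input and are uncorrelated with all polynomials of degree below $k\ge3$, as in noisy $k$-parity. We train both layers of a constant-width network by SAM from a small initialization, using different examples for ascent and descent. We prove that $d^{k/2}\,\mathrm{polylog}(d)$ samples and polynomially many steps suffice to recover all directions visible at degree $k$. The irrelevant part of the input can have an unknown, anisotropic distribution, provided that it satisfies a Poincaré inequality or has independent coordinates. To our knowledge, no efficient algorithm was known to attain this exponent in such generality. For Gaussian inputs the exponent matches the low-degree lower bound, whereas one-pass training at constant width needs nearly $d^{k-1}$ samples on a noisy parity.

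## 1 Introduction

A neural network trained on high-dimensional data must first discover which input directions matter. This is hardest when the labels have no low-order correlation with the input, since the early gradients are then almost pure noise. The choice of optimizer may decide whether anything is learned.

SAM [14] evaluates each gradient after a short ascent step. It was designed to find flat minima, and it often generalizes better than Stochastic Gradient Descent (SGD). Our goal is to determine how large its statistical benefit can be in a non-convex problem where features must be learned.

**Related Work.** Behdin and Mazumder [5] compute the bias and variance of SAM for networks with frozen activation patterns and for regression with indefinite kernels. They argue that SAM is especially suited to non-convex problems and leave a fuller analysis of stochastic SAM open. They also test a *sample-splitting* variant, with different examples for ascent and descent, and find no gain on CIFAR. Other benefits of SAM have been proved for diagonal linear networks [2] and for a signal-plus-noise image model [9]. The work [3] shows that a repeated gradient step transforms the labels. This helps on many targets, but sparse parities are among the exceptions.

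For multi-index models of order $k$, the usual guarantees for network training need about $d^{k-1}$ samples [1, 6, 18]. Lower bounds for one-pass SGD appear in [4, 6]. For Gaussian single-index models, modified gradient methods reach $d^{k/2}$ by smoothing [8, 13]. Smoothing estimates a partial trace of a moment tensor, and this trace vanishes for parities [12]. Quadratic models on random features reach $d^{\lceil k/2\rceil}$ for low-rank polynomials of degree $k$ [7].

The closest results are the tensor unfolding estimators of Damian, Lee and Bruna [12] for Gaussian inputs, and of [16, 20] for spherically symmetric inputs, which build on [21]. They attain $d^{k/2}$ using the orthogonal polynomials of the input law. The model with a general independent nuisance goes back to Vempala and Xiao [24], whose method uses $d^{O(k)}$ samples.

**Summary of Results and Approach.** Near the origin, the SAM update with sample splitting is linear in the hidden weights. Its average is a matrix U-statistic built from an indefinite kernel, and the negative part of this kernel performs tensor unfolding. The kernel acts at the scale $x^Tx'/\sqrt d$, familiar from random matrix theory [10]. At this scale no polynomial degree dominates the noise except degree zero, which SAM damps. Thus no orthogonal polynomials are needed, and the input law can be unknown.

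The U-statistic form of unfolding is due to [12, 16]. Small initialization is used as a power method in [22, 25].

**Our contributions.** **(i)** We show that SAM forms an indefinite kernel statistic, and we determine its structure under general input laws. **(ii)** We prove that SAM, with constant step size and radius, learns the relevant features from $d^{k/2}\,\mathrm{polylog}(d)$ samples. **(iii)** We deduce a polynomial separation from one-pass training in the sample size needed for accurate prediction.

## 2 SAM with Sample Splitting: An Overview

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\le n$. For a network $\Phi$, let $f_i(\theta)=\frac12(\Phi(\theta;x_i)-y_i)^2$.

Fix a batch size $2\le m\le n$. At each step $t$, independently draw a uniform batch $\mathcal B_t$ of $m$ distinct indices and a uniform $j\in\mathcal B_t$. Example $j$ is used for ascent and the others for descent:

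$$
\varepsilon_t=\rho\,\frac{D\nabla f_j(\theta_t)}{\big(\nabla f_j(\theta_t)^TD\nabla f_j(\theta_t)\big)^{1/2}},\qquad
\theta_{t+1}=\theta_t-\frac{\eta}{m-1}\sum_{i\in\mathcal B_t\setminus\{j\}}\nabla f_i(\theta_t+\varepsilon_t).\tag{1}
$$

The diagonal matrix $D$ equals $\beta=1+c\sqrt d$ on the biases and $1$ elsewhere, for a constant $c\ge0$. The choice $c=0$ is the Euclidean ascent of [14], and it suffices for every odd $k$. For even $k$ we take $c>0$, which gives an ellipsoidal neighborhood in the spirit of [19].

### 2.1 Overview of Results

Theorem 1 describes the matrix that drives (1). Theorem 2, our main result, shows that the iterates recover the features. Propositions 1 and 2 then compare methods through the out-of-sample error

$$\mathrm{Error}(F)=\mathbb E_x\big(F(x)-\mathbb E[y\mid x]\big)^2 .$$

Limits are taken as $d\to\infty$. We write $a\lesssim b$ if $a\le C(\log d)^Cb$ with $C$ independent of $d$ and $n$. Matrix norms are operator norms unless marked otherwise. We put $\tilde x=(x,1)$ and identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$.

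## 3 Statistical Models

### 3.1 Multi-Index Models with an Unknown Nuisance

Let $U\in\mathbb R^{d\times r}$ have orthonormal columns, and write $x=Uz+u$ with $z=U^Tx$. The nuisance $u$ is independent of $(z,y)$. We normalize $\mathbb E\|x\|^2=d$ and assume the following.

**(A1)** The law of $(z,y)$ does not depend on $d$, and $z$ has finite moments of all orders. For some $k\ge3$, we have $\mathbb E[yz^{\otimes j}]=0$ for $0\le j<k$, while $\mathcal T=\mathbb E[yz^{\otimes k}]\ne0$.

**(A2)** The vector $u$ is centered, and its covariance satisfies $\|\Sigma\|\le C$ and $\mathrm{Tr}(\Sigma^2)/d\to\nu^2$, where $\nu>0$. Moreover, one of the following holds:

- (i) $\mathrm{Var}\,F(u)\lesssim\mathbb E\|\nabla F(u)\|^2$, uniformly over locally Lipschitz $F$.
- (ii) In some orthonormal basis, $u$ has independent coordinates whose moments of each order are uniformly bounded.

Case (i) includes all log-concave laws with bounded covariance [17]. Case (ii) includes rotated hypercubes.

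Reshape $\mathcal T$ as an $r\times r^{k-1}$ matrix $\mathcal T_{(1)}$ and set $\Gamma=\mathcal T_{(1)}\mathcal T_{(1)}^T$. The target is the subspace $V=U\,\mathrm{range}(\Gamma)$. We denote its dimension by $r_0$ and its orthogonal projector by $P$. For single-index models, and for Boolean or Gaussian parities with random label flips, $V$ is the whole span of $U$.

### 3.2 Neural Networks with a Hidden Layer

Fix a width $L\ge r_0$ and a radius $\rho>0$, and put $\tau=\rho/\sqrt L$. The network is

$$\Phi(\theta;x)=\sum_{l=1}^La_l\,\phi(w_l^Tx+b_l),$$

and all its parameters are trained.

**(A3)** The activation $\phi$ is odd and nondecreasing, with $\phi'(0)=1$. The functions $\phi(s)$ and $s\phi'(s)$ are bounded and have bounded derivatives of every order.

**(A4)** $\lambda:=-\tau^k\,\mathbb E\,\phi^{(k)}\big(\tau(\nu Z+c)\big)>0$, where $Z\sim\mathcal N(0,1)$.

Assumption (A4) can always be met. Appendix A shows that it holds for $\tanh$ with $c=0$ and any radius when $k\equiv3\pmod 4$. For a smoothed hard-tanh and a small constant radius, it holds for odd $k$ with $c=0$, and for all $k\ge3$ with $c>0$. Choosing this radius requires only upper bounds on $k$ and $\nu$.

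### 3.3 An Indefinite Kernel

For a descent input $x$ and an ascent input $x'$, define

$$
N'=\sqrt{\|x'\|^2+\beta},\qquad s(x,x')=\frac{\tau(x^Tx'+\beta)}{N'},\qquad \kappa(x,x')=\frac{\tau\,\phi'(s(x,x'))}{N'}.
$$

Near the origin, ascent on example $j$ moves $w_l$ a constant distance along $\pm x_j$. It also moves $a_l$ in proportion to $y_j(w_l^Tx_j+b_l)$. The descent gradient for $w_l$ contains the perturbed $a_l$ as a factor, so it is linear in $(w_l,b_l)$ to leading order. We will show that the average update is proportional to

$$
\bar H=-\frac1{n(n-1)}\sum_{i\ne j}y_iy_j\,\kappa(x_i,x_j)\,\tilde x_i\tilde x_j^T .
$$

**Theorem 1.** *Assume (A1)–(A4) and $d^{k/2}\le n\le d^k$. Let*

$$\delta_n=\frac{d^{k/2}}n+\sqrt{\frac dn}+\frac1{\sqrt d}.$$

*There are deterministic numbers $\lambda_d\to\lambda$ and a random matrix $B\succeq0$ with $BP=0$ such that*

$$
d^{k/2}\bar H=\frac{\lambda_d}{(k-1)!}\,U\Gamma U^T-B+\mathcal E,\qquad \mathbb E\|\mathcal E\|\lesssim\delta_n .
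$$

The kernel is indefinite, and both signs matter. Its positive constant component produces $-B$. This term can be much larger than the signal, but it only damps a spurious linear correlation in the sample. Its component of degree $k-1$ is negative by (A4) and amplifies $V$.

## 4 Main Results

### 4.1 Feature Learning

Let $\lambda^+_{\min}(\Gamma)$ be the smallest positive eigenvalue of $\Gamma$. Fix $q\ge 13\,\mathrm{Tr}(\Gamma)/(k\lambda^+_{\min}(\Gamma))$. For $\alpha=d^{-K}$, choose

$$
a_l=\pm\alpha^2,\qquad (w_l,b_l)\overset{\text{iid}}\sim\mathcal N(0,\alpha^6I),\qquad \eta=\alpha^4,\qquad T=\lceil\alpha^{-2}d^{k/2+q}\rceil.\tag{2}
$$

The signs of the $a_l$ are arbitrary and fixed in advance.

**Theorem 2.** *Assume (A1)–(A4). There are constants $C_0,K_0$ such that the following holds for every fixed $K\ge K_0$ and*

$$d^{k/2}(\log d)^{C_0+1}\le n\le d^k.$$

*Run (1) for $T$ steps with the choices (2). Let $\hat U$ contain the top $r_0$ left singular vectors of the final weight matrix $[w_1,\dots,w_L]$. Then, with probability $1-o(1)$,*

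$$\|\hat U\hat U^T-P\|\le(\log d)^{C_0}\,\delta_n=o(1).$$

**Remark 1.** For Gaussian inputs with $r_0=r$, the order $k$ is the generative leap of [12]. That paper proves that, for any fixed $\epsilon>0$, polynomials of degree $O(\log^2d)$ cannot weakly detect the signal from $O(d^{k/2-\epsilon})$ samples. Under the low-degree conjecture, the exponent in Theorem 2 is therefore optimal over our model class among efficient algorithms. Particular members of the class, such as Boolean parities in a known basis, can be easier.

**Remark 2.** Training involves no whitening, projection, label transformation or layer-wise schedule. The number of steps is polynomial in $d$, and we have not optimized its exponent.

### 4.2 Prediction Error

Once the features are known, a regression in fixed dimension remains. Take $n_1$ further samples, where $n_1\to\infty$ arbitrarily slowly. Let $\hat f$ be the least-squares fit of $y$ on $\hat U^Tx$ over the ball of radius $n_1^{1/8}$ in the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel.

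**Proposition 1.** *In the setting of Theorem 2, if $r_0=r$, then $\mathrm{Error}\big(\hat f(\hat U^T\cdot)\big)\to0$ in probability.*

### 4.3 One Pass Is Not Enough

For comparison, we give a lower bound of the type in [4, 6] that covers our network and loss.

A *one-pass method of width $L'$* stores a matrix $W_t\in\mathbb R^{d\times L'}$, where the law of $W_0$ is invariant under orthogonal maps of $\mathbb R^d$. On a fresh example $(x_t,y_t)$ it sets $W_{t+1}=[W_t,x_t]C_t$. Here $C_t$ is any measurable function of an independent seed, the labels so far, and the Gram matrices of $[W_{t'},x_{t'}]$ for $t'\le t$.

With constant $L'$, this covers one-pass SGD on our network with any loss, step sizes, batch size and momentum. It also covers SAM on fresh batches of bounded size.

**Proposition 2.** *Let $x\sim\mathcal N(0,I_d)$, $r=k$ and $\mathbb E[y\mid z]=g(z)=\prod_{a=1}^k\tanh z_a$. Run a one-pass method of fixed width on $n\le d^{k-1}/(\log d)^{4k}$ examples. With probability $1-o(1)$, every predictor of the form $F(W_n^Tx)$ has error at least $\mathbb Eg^2-o(1)$.*

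This model satisfies (A1) and (A2), with $\Gamma$ a positive multiple of the identity. So for $d^{k/2+\epsilon}\le n\le d^{k-1-\epsilon}$, the features learned by (1) give vanishing error, while those learned in one pass are asymptotically no better than predicting zero.

## 5 Conclusion and Future Work

SAM with sample splitting learns multi-index features at the conjectured optimal sample exponent, without knowing the input distribution. It does so through an indefinite kernel between the ascent and descent examples.

The result has three limits. It does not cover SAM with a shared batch. It recovers only the directions visible at the first nonzero order, so staircase targets need further ideas. Finally, our lower bound concerns one-pass training, and we prove none for SGD with unlimited passes.

## Appendix A. Discussion on Assumption (A4)

**The tanh activation.** We have $\tanh'(s)=\int p(\xi)\cos(\xi s)\,d\xi$ with $p(\xi)=\xi/(2\sinh(\pi\xi/2))>0$. For odd $k$ and $c=0$, this gives

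$$\lambda=(-1)^{(k+1)/2}\,\tau^k\int p(\xi)\,\xi^{k-1}e^{-\tau^2\nu^2\xi^2/2}\,d\xi,$$

which is positive when $k\equiv3\pmod4$.

**Smoothed hard-tanh.** Let $\phi'$ be smooth, even, compactly supported, equal to $1$ on $[-1,1]$, and nonincreasing on $[0,\infty)$. Suppose $\tau(c+2\nu\sqrt k)\le1$.

By Gaussian integration by parts, $\lambda$ has the sign of $-\mathbb E[\phi'(\tau(\nu Z+c))\mathrm{He}_{k-1}(Z)]$. The function $\phi'$ is a mixture of indicators of intervals $[-R,R]$ with $R\ge1$. Each indicator contributes a positive multiple of

$$Q(x_-)-(-1)^kQ(x_+),\qquad Q(x)=\mathrm{He}_{k-2}(x)e^{-x^2/2},\qquad x_\pm=\frac{R/\tau\pm c}{\nu}\ge2\sqrt k .$$

All zeros of $\mathrm{He}_{k-2}$ and $\mathrm{He}_{k-1}$ lie below $2\sqrt k$, so $Q$ is positive and strictly decreasing on $[2\sqrt k,\infty)$. Hence $\lambda>0$ if $k$ is odd or $c>0$.

## Appendix B. Proof of Main Results

### B.1 Preliminary Results

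Primed variables denote an independent copy of the data. We write $X\prec a$ if $\|X\|_{L^p}\lesssim a$ for every fixed $p$. Such bounds can be multiplied and are preserved by conditional expectation.

We use the following inequality [23, Theorem I]. For independent centered $d_1\times d_2$ random matrices $S_i$,

$$
\mathbb E\Big\|\sum_iS_i\Big\|^2\le C\log(d_1+d_2)\,v+C\log^2(d_1+d_2)\,\mathbb E\max_i\|S_i\|^2,\tag{B.1}
$$

where $v=\max\{\|\sum_i\mathbb ES_iS_i^T\|,\|\sum_i\mathbb ES_i^TS_i\|\}$.

**Lemma B.1.** *The following hold.*

*(a) We have $\mathbb E\tilde x\tilde x^T\preceq CI$, and $e^T\tilde x\prec1$ uniformly over unit vectors $e$. Moreover,*

$$\|u\|^2-d\prec\sqrt d,\qquad u^Tu'\prec\sqrt d,\qquad(\|u\|^2+\beta)^{-1/2}\prec d^{-1/2},\qquad \frac1{N'}-\frac1{\sqrt d}\prec\frac1d .$$

*The quantity $\mathbb E[\|\tilde x\|^2\mathbf 1\{\|\tilde x\|^2>2d\}]$ decays faster than any power of $d$.*

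*(b) Let $F(x)=\int a(w,b)\,\phi'(w^Tx+b)\,d\pi(w,b)$ for a probability measure $\pi$. Then*

$$\mathrm{Var}\,F(x)\lesssim\|a\|^2_{L^2(\pi)}\Big(\Big\|\int ww^Td\pi\Big\|+\int\|w\|_4^4\,d\pi\Big).$$

*The last term is omitted in case (i). In case (ii), it is computed in the basis from (A2).*

*(c) The variable $X=u^Tu'/\sqrt d$ converges in law to $\mathcal N(0,\nu^2)$.*

*Proof.* (a) The covariance bound follows from the assumptions. The bounds on $e^T\tilde x$ and $\|u\|^2-d$ follow from exponential concentration of Lipschitz functions in case (i), and from Rosenthal's inequality in case (ii). Conditioning on $u'$ gives the bound on $u^Tu'$. By Markov's inequality, the event $|\|u\|^2-d|>d/2$ has probability smaller than any power of $d$. Since $1\le\beta\le C\sqrt d$, the remaining claims follow.

(b) By Cauchy–Schwarz,

$$\|\nabla F\|^2\le C\|a\|_{L^2(\pi)}^2\Big\|\int ww^Td\pi\Big\|,\qquad(\partial_l^2F)^2\le C\|a\|_{L^2(\pi)}^2\int w_l^4\,d\pi .$$

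Independence gives $\mathrm{Var}\,F\le\mathbb E\,\mathrm{Var}_zF+\mathbb E\,\mathrm{Var}_uF$. The first term is at most $C\sup\|\nabla F\|^2$. In case (i), the Poincaré inequality bounds the second.

In case (ii), replace $u_l$ in turn by independent copies $u_l'$ and $u_l''$. Expanding around $u_l$, the two values of $F$ differ by

$$(u_l'-u_l'')\,\partial_lF(x)+O\big(\sup|\partial_l^2F|\,[(u_l'-u_l)^2+(u_l''-u_l)^2]\big).$$

The Efron–Stein inequality then gives $\mathbb E\,\mathrm{Var}_uF\le C\,\mathbb E\|\nabla F\|^2+C\sum_l\sup(\partial_l^2F)^2$.

(c) Case (ii) is Lyapunov's theorem. For log-concave vectors, limits of this kind are studied in [15]. In case (i) we use the Stein kernel construction of [11]. The Poincaré inequality and the Riesz representation theorem give a matrix function $\mathsf S(u)$ with

$$\mathbb E[uF(u)]=\mathbb E[\mathsf S(u)\nabla F(u)],\qquad\mathbb E\,\mathsf S=\Sigma,\qquad\mathbb E\|\mathsf S\|_F^2\lesssim d .$$

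For $f$ with bounded first and second derivatives, it follows that

$$\mathbb E[Xf(X)]=\mathbb E\big[f'(X)\,u'^T\mathsf S(u)u'/d\big].$$

The Poincaré inequality in $u'$ gives $\mathrm{Var}_{u'}(u'^T\mathsf Su')\lesssim\|\mathsf S\|_F^2$. We may therefore replace $u'^T\mathsf Su'/d$ by $\mathrm{Tr}(\mathsf S\Sigma)/d$, with error $\lesssim d^{-1/2}$. This last variable has mean $\nu^2+o(1)$ and $L^2$ norm $\lesssim1$.

The function $u\mapsto\mathbb E_{u'}f'(X)$ has gradient $\mathbb E_{u'}[f''(X)u']/\sqrt d$, of norm at most $C/\sqrt d$. Its variance is thus $\lesssim1/d$. Hence $\mathbb E[Xf(X)]-\nu^2\mathbb Ef'(X)\to0$. Since $\mathbb EX^2$ is bounded, Stein's characterization of the normal law proves the claim. ∎

**Lemma B.2.** *Let $\psi(s)$ be either $\phi(s)$ or $s\phi'(s)$. Write $s=s(x,x')$, $s_0=\tau(X+c)$ and $\psi_d=\tau^k\,\mathbb E\psi^{(k)}(s_0)$. Then*

$$\mathbb E[y\psi(s)\mid x'],\quad\mathbb E[y'\psi(s)\mid x],\quad\|\mathbb E[y\kappa\tilde x\mid x']\|,\quad\|\mathbb E[y'\kappa\tilde x'\mid x]\|\ \prec\ d^{-k/2}.\tag{B.2}$$

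*Moreover, $\lambda_d:=-\phi_d$ converges to $\lambda$, and*

$$\Big|d^{k/2}\,\mathbb E[yy'\psi(s)]-\frac{\psi_d\,\mathrm{Tr}\,\Gamma}{k!}\Big|+\Big\|d^{k/2}\,\mathbb E\bar H-\frac{\lambda_d}{(k-1)!}U\Gamma U^T\Big\|\lesssim d^{-1/2}.\tag{B.3}$$

*Proof.* The convergence of $\lambda_d$ follows from Lemma B.1(c).

Write $s=s_1+\tau z^Tz'/N'$, where $s_1=\tau(u^Tu'+\beta)/N'$ does not involve $z$. Let $\mathcal T[z'^j]$ denote $\mathcal T$ contracted with $j$ copies of $z'$. Taylor expansion in $z$ and (A1) give

$$
\begin{aligned}
\mathbb E[y\psi(s)\mid u,x']&=\frac{\tau^k\psi^{(k)}(s_1)}{k!\,N'^k}\,\mathcal T[z'^k]+O\big(\|z'\|^{k+1}/N'^{k+1}\big),\\
\mathbb E[y\kappa z\mid u,x']&=\frac{\tau^k\phi^{(k)}(s_1)}{(k-1)!\,N'^k}\,\mathcal T[z'^{k-1}]+O\big(\|z'\|^{k}/N'^{k+1}\big),\\
\mathbb E[y\kappa\mid u,x']&=O\big(\|z'\|^{k}/N'^{k+1}\big).
\end{aligned}
$$

We have $\tilde x=Uz+\tilde u$ with $\tilde u=(u,1)$, and $\|\mathbb E[Y\tilde u]\|\le C\|Y\|_{L^2}$ for every scalar $Y$. Lemma B.1(a) also gives $s_1-s_0\prec d^{-1/2}$. Therefore

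$$d^{k/2}\,\mathbb E[y\kappa\tilde x\mid x']=\frac{\tau^k\,\mathbb E_u\phi^{(k)}(s_0)}{(k-1)!}\,U\mathcal T[z'^{k-1}]+R,\qquad\|R\|\prec d^{-1/2}.$$

These formulas prove the first and third bounds in (B.2).

Multiply the last identity by $-y'\tilde x'^T$ and take expectations. The factor $\mathbb E_u\phi^{(k)}(s_0)$ depends only on $u'$, and

$$\mathbb E\big[y'\mathcal T[z'^{k-1}]z'^T\big]=\Gamma,\qquad\mathbb E\big[y'\mathcal T[z'^{k-1}]\big]=0,\qquad\|\mathbb E[y'R\tilde x'^T]\|\le C\|R\|_{L^2}.$$

This proves the matrix part of (B.3). The scalar part follows in the same way from $\mathbb E[y'\mathcal T[z'^k]]=\mathrm{Tr}\,\Gamma$.

For the other two bounds, fix $x,u'$ and replace $z'$ by $\xi z'$ with $\xi\in[0,1]$. Put $N_0^2=\|u'\|^2+\beta$. The $j$-th $\xi$-derivative of $1/N'$ is at most $C\|z'\|^jN_0^{-j-1}\prec d^{-(j+1)/2}$ in absolute value. The numerator of $s$ is affine in $\xi$, with value $\prec\sqrt d$ and slope $\prec1$. So, uniformly in $\xi$, the $j$-th derivatives of $\psi(s)$ and $\kappa$ are $\prec d^{-j/2}$ and $\prec d^{-(j+1)/2}$, respectively.

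Their Taylor terms of order $j$ at $\xi=0$ are polynomials of degree $j$ in $z'$. Hence (A1) gives

$$\mathbb E[y'\psi(s)\mid x,u']\prec d^{-k/2},\qquad\|\mathbb E[y'\kappa z'\mid x,u']\|\prec d^{-k/2},\qquad\mathbb E[y'\kappa\mid x,u']\prec d^{-(k+1)/2}.$$

Since $\|\tilde u'\|\prec\sqrt d$, the proof is complete. ∎

### B.2 Proof of Theorem 1

Let $\kappa_1(x')=\mathbb E_x\kappa(x,x')$, $\kappa_0=\mathbb E\kappa$ and $\kappa^\circ=\kappa-\kappa_1$. Split $\bar H=\bar H_1+\bar H^\circ$ according to $\kappa=\kappa_1+\kappa^\circ$. Since $\mathbb E[y\tilde x]=0$, we have $\mathbb E\bar H^\circ=\mathbb E\bar H$. Also $0\le\kappa_0\lesssim d^{-1/2}$. Set

$$\Delta=\frac1n+d^{-k/2}\sqrt{\frac dn}.$$

**Part 1: the constant component.** Put $\bar g=\frac1n\sum_iy_i\tilde x_i$ and $\bar e=\frac1n\sum_iy_i(\kappa_1(x_i)-\kappa_0)\tilde x_i$. Then

$$\bar H_1=-\frac n{n-1}\,\bar g\,(\kappa_0\bar g+\bar e)^T+\frac1{n(n-1)}\sum_i\kappa_1(x_i)\tilde x_i\tilde x_i^T .$$

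The last term has expected norm $\lesssim1/n$. Indeed, $\frac1n\sum_i\kappa_1(x_i)\tilde x_i\tilde x_i^T$ has a mean of bounded norm, and its expected squared Frobenius deviation is $\lesssim d/n$.

By Lemma B.1(a),

$$\kappa_1(x')-\tau d^{-1/2}\,\mathbb E_x\phi'\big(\tau x^Tx'/\sqrt d+\tau c\big)\prec1/d .$$

Apply Lemma B.1(b) with $a=1$ and $\pi$ the law of $(\tau x/\sqrt d,\tau c)$. This gives $\mathrm{Var}\,\kappa_1\lesssim d^{-2}$. Truncating at $\|\tilde x\|^2=2d$, and using (B.2) for the mean of $\bar e$, we obtain

$$\mathbb E\|\bar e\|^2\lesssim d^{-k}+\frac1{nd}.$$

Since $\mathbb E\|\bar g\|^2=(d+1)/n$, it follows that $\mathbb E\|\bar g\bar e^T\|\lesssim\Delta$.

Finally, $\mathbb E\|P\bar g\|^2\le C/n$, so $\kappa_0\,\mathbb E[\|P\bar g\|\|\bar g\|]\lesssim1/n$. With $P_\perp=I-P$ on $\mathbb R^{d+1}$, define

$$B=d^{k/2}\frac n{n-1}\,\kappa_0\,P_\perp\bar g\bar g^TP_\perp .$$

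We have shown that $\mathbb E\|\bar H_1+d^{-k/2}B\|\lesssim\Delta$.

**Part 2: the centered component.** Let $n'=\lfloor n/2\rfloor$. The matrix $-\bar H^\circ$ is the average, over ordered pairs of disjoint index sets $I,J$ of size $n'$, of

$$Y=\frac1{n'}\sum_{i\in I}y_i\tilde x_iG(x_i)^T,\qquad G(x)=\frac1{n'}\sum_{j\in J}y_j\kappa^\circ(x,x_j)\tilde x_j .$$

It suffices to prove $\mathbb E\|Y-\mathbb EY\|\lesssim\Delta$. Conditioning on $J$ below means conditioning on the examples indexed by $J$.

The matrix $\mathbb E[Y\mid J]$ is an average of $n'$ i.i.d. matrices. By (B.2), their Frobenius norms are $\prec d^{(1-k)/2}$. Thus $\mathbb E\|\mathbb E[Y\mid J]-\mathbb EY\|\lesssim\Delta$.

To control $Y-\mathbb E[Y\mid J]$, we first show that, for an independent input $x$,

$$\|G(x)\|\prec n^{-1/2},\qquad\mathbb E\,\|\mathbb E_xG(x)G(x)^T\|\lesssim\frac1{nd}+d^{-k}.\tag{B.4}$$

Given $x$, the summands of $G(x)$ are i.i.d. vectors of norm at most $C$. By (B.2), their mean has norm $\prec d^{-k/2}\le n^{-1/2}$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives the first bound.

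For the second, let $N_j=(\|x_j\|^2+\beta)^{1/2}$ and $\xi_j=\tilde x_j/N_j$. Let $\varphi_j\in L^2(P_x)$ be the function $\phi'(s(\cdot,x_j))$ minus its mean. Then

$$\|\mathbb E_xGG^T\|=\|\mathcal G\|^2,\qquad\mathcal G=\frac\tau{n'}\sum_{j\in J}y_j\,\xi_j\otimes\varphi_j:\ L^2(P_x)\to\mathbb R^{d+1}.$$

Bounding the operator norm by the Hilbert–Schmidt norm, (B.2) gives $\|\mathbb E\mathcal G\|^2\lesssim d^{-k}$.

Now symmetrize $\mathcal G-\mathbb E\mathcal G$ and condition on the sample. The resulting Rademacher sum acts on the span of the $\varphi_j$, whose dimension is at most $n$. Since $\|\xi_j\|\le1$ and $\|\varphi_j\|\le C$, inequality (B.1) gives

$$\mathbb E\|\mathcal G-\mathbb E\mathcal G\|^2\lesssim n^{-2}\Big(1+\mathbb E\Big\|\sum_j\xi_j\xi_j^T\Big\|+\mathbb E\Big\|\sum_j\varphi_j\otimes\varphi_j\Big\|\Big).$$

Lemma B.1(a) gives $\|\mathbb E\xi_j\xi_j^T\|\lesssim1/d$. By (B.1), the first expectation is therefore $\lesssim n/d$.

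For the second expectation, apply Lemma B.1(b) to the empirical law of $(\hat w_j,\tau\beta/N_j)$, where $\hat w_j=\tau x_j/N_j$:

$$\Big\|\sum_j\varphi_j\otimes\varphi_j\Big\|=\sup_{\|a\|_2=1}\mathrm{Var}_x\Big(\sum_ja_j\varphi_j\Big)\lesssim\Big\|\sum_j\xi_j\xi_j^T\Big\|+\sum_j\|\hat w_j\|_4^4 .$$

Its expectation is also $\lesssim n/d$, because each coordinate of $\hat w_j$ is $\prec d^{-1/2}$. This proves (B.4).

We now apply (B.1) to $Y-\mathbb E[Y\mid J]$, conditionally on $J$. The variance parameter satisfies

$$n'v\le\big\|\mathbb E_x[\|G\|^2\tilde x\tilde x^T]\big\|+\big\|\mathbb E_x[\|\tilde x\|^2GG^T]\big\| .$$

By Cauchy–Schwarz and (B.4), the first term has expectation $\lesssim1/n$. For the second, truncate at $\|\tilde x\|^2=2d$ and use $\|G\|\le C$ together with (B.4). Its expectation is $\lesssim1/n+d^{1-k}$. Hence $\mathbb Ev\lesssim\Delta^2$.

Bounding a maximum by an $\ell^4$ norm also gives

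$$\mathbb E\max_{i\in I}\|\tilde x_i\|^2\|G(x_i)\|^2\lesssim n^{1/4}d/n\le1,$$

since $n\ge d^{3/2}$. Therefore $\mathbb E\|\bar H^\circ-\mathbb E\bar H\|\lesssim\Delta$. Combining this with Part 1 and (B.3) proves the theorem. ∎

### B.3 Proof of Theorem 2

The matrix $\bar H$ is not symmetric and $B$ can be large, so we begin with an invariant cone.

**Lemma B.3.** *Let $M=\Lambda-B+\mathcal E$, where $\Lambda=P\Lambda P\succeq\mu P$ and $B=P_\perp BP_\perp\succeq0$. Suppose $\|\mathcal E\|\le\delta$ with $0<\delta\le\mu/8$, and put $\epsilon=4\delta/\mu$. For every $S\ge0$,*

$$
\begin{aligned}
\|P_\perp e^{SM}v\|&\le\epsilon\|Pe^{SM}v\|+e^{\mu S/2}\|v\|&&\text{for all }v,\\
\|Pe^{SM}v\|&\ge e^{3\mu S/4}\|v\|&&\text{for }v\in V.
\end{aligned}
$$

*Proof.* Let $p_1=\|Pe^{SM}v\|$ and $p_2=\|P_\perp e^{SM}v\|$. Wherever the differentiated quantity is positive,

$$p_1'\ge(\mu-\delta)p_1-\delta p_2,\qquad p_2'\le\delta(p_1+p_2).$$

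If $p_2=\epsilon p_1>0$, then $(p_2-\epsilon p_1)'\le\delta p_1((1+\epsilon)^2-4)<0$. So the cone $\{p_2\le\epsilon p_1\}$ is forward invariant.

Inside the cone, $p_1'\ge3\mu p_1/4$, which proves the second claim. A trajectory that ends outside the cone has always been outside it. There $p_2'\le(\delta+\mu/4)p_2\le\mu p_2/2$, which proves the first claim. ∎

*Proof of Theorem 2.* Changing the sign of $(a_l,w_l,b_l)$ preserves the network, commutes with (1), and leaves $\hat U\hat U^T$ unchanged. We may therefore assume that every $a_l$ starts at $\alpha^2$.

Introduce the rescaled variables

$$A=a/\alpha^2,\qquad\mathsf w_l=(w_l,b_l)/\alpha^3,\qquad\mathsf W=[\mathsf w_1,\dots,\mathsf w_L],\qquad\vartheta=(A,\mathsf W),\qquad\gamma=\alpha^2 .$$

Below, $\mathrm{poly}$ denotes a bound $d^C$ whose exponent does not depend on $K$.

**Step 1: a good event.** Write $s_{ij}=s(x_i,x_j)$. Let $\bar h$ and $\bar h^*$ be the averages over $i\ne j$ of $-y_iy_j\phi(s_{ij})$ and $-y_iy_js_{ij}\phi'(s_{ij})$.

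These are U-statistics with bounded kernels. By (B.2), their variances are $\lesssim d^{-k}/n+n^{-2}\le2n^{-2}$. For $C_0$ large enough, Theorem 1, (B.3) and Markov's inequality show that, with probability $1-o(1)$,

$$\|\mathcal E\|\le\delta:=(\log d)^{C_0-1}\delta_n,\qquad d^{k/2}\bar h=h_0+o(1),\qquad d^{k/2}|\bar h^*|\le C,$$

where $h_0=\lambda\,\mathrm{Tr}(\Gamma)/k!>0$. With probability $1-o(1)$ we also have $\max_i\|x_i\|\le d$ and $\|\mathsf W_0\|\le d$. In Steps 2–4 we condition on data and an initialization with these properties.

**Step 2: one SAM update.** Suppose $\|\vartheta\|\le\mathrm{poly}$ and $\|A\|\ge1/2$. For $K$ large, $|\Phi(\theta;x_j)|<1$, so the ascent residual has sign $-y_j$. Since $\phi(0)=0$ and $\phi'(0)=1$,

$$\partial_{a_l}\Phi(\theta;x_j)=\alpha^3\big(\mathsf w_l^T\tilde x_j+O(\alpha\,\mathrm{poly})\big),\qquad\nabla_{(w_l,b_l)}\Phi(\theta;x_j)=\alpha^2\big(A_l+O(\alpha\,\mathrm{poly})\big)\tilde x_j .$$

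Hence $(\nabla\Phi^TD\nabla\Phi)^{1/2}=\alpha^2(\|A\|N_j+O(\alpha\,\mathrm{poly}))$.

Put $\omega=\sqrt L\,A/\|A\|$. After ascent, the $l$-th outer weight and the $l$-th pre-activation at $x_i$ are, respectively,

$$-\alpha\rho\,y_j\frac{\mathsf w_l^T\tilde x_j}{\|A\|N_j}+O(\alpha^2\mathrm{poly})\qquad\text{and}\qquad-y_j\,\omega_ls_{ij}+O(\alpha\,\mathrm{poly}).$$

The descent residual is thus $-y_i+O(\alpha\,\mathrm{poly})$. Since $\phi$ is odd and $\eta=\alpha^4$, the update becomes

$$\vartheta_{t+1}=\vartheta_t+\frac\gamma{m-1}\sum_{i\in\mathcal B_t\setminus\{j\}}F_{ij}(\vartheta_t)+O(\gamma\alpha\,\mathrm{poly}),\tag{B.5}$$

where the components of $F_{ij}$ are

$$F_{ij}^{A_l}=-y_iy_j\,\phi(\omega_ls_{ij}),\qquad F_{ij}^{\mathsf w_l}=-\frac{\rho\,y_iy_j\,\phi'(\omega_ls_{ij})}{\|A\|N_j}\,\tilde x_i\tilde x_j^T\mathsf w_l .$$

In this region, $F_{ij}$ and its first two derivatives are bounded by $\mathrm{poly}$. Let $\bar F$ be the average of $F_{ij}$ over $i\ne j$.

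**Step 3: the averaged iteration.** At $A=\sigma\mathbf 1$ with $\sigma>0$, we have $\bar F=(\bar h\mathbf 1,\bar H\mathsf W/\sigma)$. The iteration $\bar\vartheta_{t+1}=\bar\vartheta_t+\gamma\bar F(\bar\vartheta_t)$, started at $\vartheta_0$, is therefore solved by

$$\bar A_t=\sigma_t\mathbf 1,\qquad\sigma_t=1+\gamma t\bar h,\qquad\bar{\mathsf W}_t=\prod_{t'<t}\Big(I+\frac\gamma{\sigma_{t'}}\bar H\Big)\mathsf W_0 .$$

Put $M=d^{k/2}\bar H$. Comparison with an integral gives

$$S:=d^{-k/2}\sum_{t<T}\frac\gamma{\sigma_t}=\Big(\frac q{h_0}+o(1)\Big)\log d .$$

By Theorem 1 and Step 1, $M+M^T\preceq CI$. Also $\|\bar H\|\le\mathrm{poly}$ and $\gamma T\le\mathrm{poly}$. For $K$ large, every product of consecutive factors $I+\gamma\bar H/\sigma_t$ thus has norm at most $\exp(CS+\gamma\,\mathrm{poly})\le\mathrm{poly}$. Likewise $\|e^{SM}\|\le\mathrm{poly}$. In particular, $\|\bar\vartheta_t\|\le\mathrm{poly}$ for $t\le T$.

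The factors commute, so expanding their logarithms gives

$$\bar{\mathsf W}_T=e^{SM}\mathsf W_0+O(\gamma\,\mathrm{poly}).$$

**Step 4: the stochastic iteration.** The Jacobian $J_t$ of $\bar F$ at $\bar\vartheta_t$ is block triangular. Its diagonal blocks are $(\bar h^*/\sigma_t)(I-\mathbf 1\mathbf 1^T/L)$ and $L$ copies of $\bar H/\sigma_t$. Its off-diagonal block has norm at most $\mathrm{poly}$.

Consider any product of consecutive matrices $I+\gamma J_t$. Its diagonal blocks have norm at most $\mathrm{poly}$, by Step 3 and the bound on $\bar h^*$. Its off-diagonal block is a sum of at most $T$ terms of norm at most $\gamma\,\mathrm{poly}$. So the whole product has norm at most $\mathrm{poly}$.

Let $e_t=\vartheta_t-\bar\vartheta_t$, and let $t^*$ be the first time at which $\|e_t\|>\sqrt\alpha$. For $t<t^*$, (B.5) and Taylor's theorem give

$$e_{t+1}=(I+\gamma J_t)e_t+\gamma\zeta_t+O(\gamma\alpha\,\mathrm{poly}),$$

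where the $\zeta_t$ are martingale differences bounded by $\mathrm{poly}$. Set $\zeta_t=0$ for $t\ge t^*$.

Under our conditioning, the $J_t$ are deterministic. Unroll the recursion, apply Azuma's inequality to each coordinate for each $t\le T$, and take a union bound. With probability $1-o(1)$,

$$\|e_t\|\le(\gamma\sqrt T+\gamma T\alpha)\,\mathrm{poly}\le\alpha\,\mathrm{poly}\qquad\text{for all }t\le\min(t^*,T).$$

For $K\ge K_0$ this is below $\sqrt\alpha$, so $t^*>T$. Together with Step 3, this gives

$$\|\mathsf W_T-e^{SM}\mathsf W_0\|\le1.\tag{B.6}$$

**Step 5: the singular subspace.** Apply Lemma B.3 with $\mu=\lambda_d\lambda^+_{\min}(\Gamma)/(k-1)!$. The choice of $q$ gives $\mu S\ge12\log d$ for large $d$.

The matrix $Pe^{SM}$ has $r_0$ singular values of size at least $e^{3\mu S/4}$. It depends only on the data, and is therefore independent of the Gaussian matrix $\mathsf W_0$. An $r_0\times L$ standard Gaussian matrix has smallest singular value at least $1/d$ with probability $1-o(1)$. By (B.6), the $r_0$-th singular value of $P\mathsf W_T$ is then at least $e^{3\mu S/4}/(2d)$.

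Let $\mathsf W^\circ$ be $\mathsf W_T$ without its bias row. The same lower bound holds for $\mathsf W^\circ$. So each unit vector $v$ in the span of $\hat U$ equals $\mathsf W^\circ p$ for some $p\in\mathbb R^L$ with $\|p\|\le2de^{-3\mu S/4}$. Lemma B.3 and (B.6) give

$$\mathrm{dist}(v,V)\le\|P_\perp\mathsf W_Tp\|\le\epsilon+(de^{\mu S/2}+2)\|p\|\le\frac{4\delta}\mu+\frac6d .$$

The two subspaces have equal dimension, so this bounds $\|\hat U\hat U^T-P\|$. It is at most $(\log d)^{C_0}\delta_n$ for large $d$. ∎

### B.4 Proof of Proposition 1

By Theorem 2, there is an orthogonal matrix $O$ with $\|\hat U-UO\|\to0$ in probability. Since $\mathbb Exx^T\preceq CI$, we also have $\mathbb E_x\|O\hat U^Tx-z\|^2\to0$ in probability.

Fix $\epsilon>0$. The Gaussian RKHS is dense in $L^2(P_z)$, so it contains a function $f$ with $\mathbb E(f(z)-\mathbb E[y\mid z])^2\le\epsilon$. This function is Lipschitz, and $f(O\,\cdot)$ has the same RKHS norm. Hence $f(O\,\cdot)$ is eventually feasible, and it gives error at most $\epsilon+o(1)$.

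Condition on $\hat U$. By the Rademacher contraction inequality, the expected uniform deviation of the empirical squared loss over the ball of radius $R\ge1$ is $O(R^2/\sqrt{n_1})$. This tends to zero for $R=n_1^{1/8}$. Since $\epsilon$ is arbitrary, the claim follows. ∎

### B.5 Proof of Proposition 2

**Reduction to orthonormal frames.** Condition on the seed and on $W_0^TW_0$. By invariance, we can write $W_0=Q_0(W_0^TW_0)^{1/2}$, where $Q_0$ is a uniform orthonormal $L'$-frame.

Given a frame $Q_t$ whose span contains the columns of $W_t$, write $x_t=Q_tp_t+R_te_t$. Here $R_t\ge0$ and $e_t$ is a unit vector orthogonal to $Q_t$. Let $o_t=(y_t,p_t,R_t)$.

By induction, $o_0,\dots,o_t$ determine the Gram matrices seen so far and the coordinates of $W_{t+1}$ in $[Q_t,e_t]$. So we may take $Q_{t+1}=[Q_t,e_t]O_t$, where $O_t$ has orthonormal columns and depends only on $o_0,\dots,o_t$.

Put $\Omega_t=Q_t^TU$ and $\zeta_t=U^Te_t$. Each entry in column $a$ of $\Omega_t$ then has the form

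$$\chi^T(\Omega_0)_{\cdot a}+\sum_{t'<t}\chi_{t'}\,\zeta_{t',a},\qquad\|\chi\|^2+\sum_{t'<t}\chi_{t'}^2=1,\tag{B.7}$$

with coefficients determined by the $o$'s.

**One step.** Given the past and $(p_t,R_t)$, we can represent

$$\zeta_t=(I-\Omega_t^T\Omega_t)^{1/2}\xi,\qquad z_t=\Omega_t^Tp_t+R_t\zeta_t,$$

where $\xi$ consists of $k$ coordinates of a uniform unit vector in $\mathbb R^{d-L'}$. Let $\mathsf b=\mathbb E_\xi g(z_t)$ and $\mathsf m_a=\mathbb E_\xi[g(z_t)\zeta_{t,a}]$.

Changing the sign of a column of $\Omega_t$ changes, in law, the sign of the same coordinate of $z_t$ and $\zeta_t$. Thus $\mathsf b$ is odd in every column of $\Omega_t$, and $\mathsf m_a$ is odd in every column other than $a$.

Call a step *regular* if $\|\Omega_t\|_F\le\log d/\sqrt d$, $\|p_t\|\le\log d$ and $R_t\le2\sqrt d$. In this range, the $j$-th derivatives of $\mathsf b$ and $\sqrt d\,\mathsf m_a$ in $\Omega_t$ are $O(\log^jd)$. Taylor expansion at zero therefore gives

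$$|\mathsf b|\le C\Big(\frac{\log^2d}{\sqrt d}\Big)^k,\qquad|\mathsf m_a|\le\frac C{\sqrt d}\Big(\frac{\log^2d}{\sqrt d}\Big)^{k-1}.$$

Modify the process by replacing $g$ with $0$ at irregular steps. The two processes agree until the first such step.

In the modified process, $y_t$ has conditional mean $\mathsf b$. Conditioning further on $y_t$ multiplies the density of $\zeta_t$ by $(1+y_tg)/(1+y_t\mathsf b)\le4$. So $\zeta_{t,a}$ has conditional mean at most $2|\mathsf m_a|$ in absolute value, and its centered part is sub-Gaussian with variance proxy $C/d$.

**Change of measure.** Let $\mathbb Q$ be the law under which each $y_t$ is a fair coin, while the conditional law of $\zeta_t$ given $o_t$ and the past is unchanged. By the chain rule, the relative entropy of the modified process with respect to $\mathbb Q$ is at most $n\sup\mathsf b^2\le C/d$.

Under $\mathbb Q$, each $o_t$ is independent of the entire past. We may therefore condition on all the $o_t$ without changing the successive conditional laws of the $\zeta_t$. The coefficients in (B.7) are then deterministic.

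Azuma's inequality for sub-Gaussian increments, Cauchy–Schwarz for the conditional means, and a union bound give

$$\max_{t\le n}\|\Omega_t\|_F\le C\sqrt{\frac{\log d}d}+C\sqrt{\frac nd}\Big(\frac{\log^2d}{\sqrt d}\Big)^{k-1}<\frac{\log d}{\sqrt d}$$

with probability $1-o(1)$. Gaussian tail bounds give the other two regularity conditions at all steps. By Pinsker's inequality, these conclusions hold for the modified process, and hence for the original one.

Finally, for a new input,

$$\mathbb E[g(z)\mid Q_n^Tx=p]=\mathbb E\,g\big(\Omega_n^Tp+(I-\Omega_n^T\Omega_n)^{1/2}Z\big),\qquad Z\sim\mathcal N(0,I_k).$$

Since $g$ is Lipschitz with mean zero, this function has $L^2$ norm $O(\|\Omega_n\|_F)=o(1)$. Every function of $W_n^Tx$ is a function of $Q_n^Tx$, so its error is at least $\mathbb Eg^2-o(1)$. ∎
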